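\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ex}{Example}[section]

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\dis}{dis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{A Complete Criterion for Global Identifiability of Edge Interventions in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the distribution after an edge intervention in an acyclic linear structural equation model is globally identifiable. The intervention may remove, rescale, add or reroute any number of directed edges. The outcome may be any set of variables, and the observational covariance matrix may be supplemented by those of any finite list of edge experiments. Our criterion is necessary and sufficient and can be checked in polynomial time. It extends the criterion of Yao and Evans, which concerns one edge and identification by single regressions. When it holds, repeated regression gives the counterfactual outcome of every data point. When it fails, the variance of some outcome is unbounded over parameters that produce the same data. For interventions that also weaken or remove bidirected edges, we give a sufficient condition and a class of graphs on which it is necessary. On general graphs, we show that deciding identifiability after the removal of one bidirected edge is coNP-hard.
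\end{abstract}

\section{Introduction}
Many policies change how strongly one variable responds to another, without fixing the value of either. A new clinical guideline, for instance, may weaken the dependence of several treatments on the same test result. In a \emph{structural equation model} (SEM), such a policy acts on a set of edges of the path diagram \citep{wright1921}. We ask when its consequences can be predicted in the presence of hidden confounding, either from observational data or with the help of earlier policy changes.

\subsection{Linear Structural Equation Models}
Let $G=(V,\D,\B)$ be an acyclic directed mixed graph (ADMG) with directed edges $\D$ and bidirected edges $\B$. Its linear SEM is
\begin{equation}\label{eq:sem}
X_b=\sum_{a\in\pa(b)}\lambda_{ab}X_a+\epsilon_b,\qquad b\in V,\qquad \epsilon\sim N(0,\Omega).
\end{equation}
The parameter space $\Theta$ consists of all $\theta=(\Lambda,\Omega)$ such that $\Lambda=(\lambda_{ab})$ is supported on $\D$, and $\Omega=(\omega_{ab})$ is positive definite with off-diagonal entries supported on $\B$. With $T=(I-\Lambda)^{-1}$, the vector $X=T^\top\epsilon$ has covariance matrix $\Sigma=T^\top\Omega T$.

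\subsection{Identifiability}
Let $d(\theta)$ denote the available \emph{data}. This is a tuple of covariance matrices, namely $\Sigma$ followed by one matrix for each experiment, if there are any.

\begin{dfn}
A function $g$ on $\Theta$ is \emph{(globally) identifiable} if $d(\theta)=d(\theta')$ implies $g(\theta)=g(\theta')$. It is \emph{generically identifiable} if this implication holds for almost every $\theta$ and every $\theta'$. It is \emph{regularly identifiable} if $g=\psi\circ d$ for a \emph{regular} function $\psi$, that is, a rational function whose denominator is non-zero on all tuples of positive definite matrices.
\end{dfn}

Unqualified, `identifiable' always means globally identifiable. \citet{drton2011} characterised the graphs for which the whole parameter $\theta$ is identifiable from $\Sigma$, and \citet{ser2018} described them through \emph{reachable closures}. For generic identifiability of coefficients there are efficient sufficient conditions \citep{foygel2012,kumor2020}, symbolic methods \citep{hollering2026}, and a complete algorithm that uses polynomial space \citep{dorfler2024}.

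\subsection{Interventions}
In non-parametric models, edge interventions and path-specific effects are governed by the recanting district criterion \citep{shpitser2013,stt2016,sherman2018}. Identification from surrogate vertex interventions was studied by \citet{bareinboim2012} and, in linear models, by \citet{chen2016}.

The closest work to ours is \citet{yao2022}. Let $\Sigma^*$ be the covariance matrix after one edge $a\to b$ is removed. They express $\Sigma^*$ through $\Sigma$, $\lambda_{ab}$ and the total effects of $b$. Their Corollary~3.7 characterises when each of these coefficients equals a single regression coefficient: $b$ must be fixable, and $a$ must lie outside the Markov blanket of $b$ in the subgraph on $\an(b)$ with the edge deleted. For adding an edge, their Corollary~4.1 requires only that $b$ be fixable. These conditions are sufficient for identifying $\Sigma^*$ but, as they point out, not necessary.

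For global identifiability, better criteria for the coefficients would not close this gap.

\begin{ex}\label{ex:iv}
In the graph $1\to2\to3$, $2\leftrightarrow3$, the vertex $2$ is not fixable and $\lambda_{23}$ is not globally identifiable. However, removing $1\to2$ replaces $X_j$ by $X_j-(\sigma_{1j}/\sigma_{11})X_1$ for $j=2,3$. Hence $\Sigma^*$ is identifiable.
\end{ex}

Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for identifiability itself. It allows any number of directed edges, any set of outcomes and any finite list of edge experiments. Without experiments it gives the graphical rule of Corollary~\ref{cor:graphical}. In particular, a set of directed edges can be removed identifiably if and only if, for the reachable closure of each vertex, it contains no edge inside the closure, and it contains all or none of the edges entering the closure from any one vertex.

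\subsubsection*{Effects of Interventions}
\citet[Theorems 3.9 and 4.2]{yao2022} also compute the effect of an intervention on a data point, assuming that the coefficients above are identifiable. Theorem~\ref{thm:main} removes this assumption. The counterfactual value of an outcome is identifiable as soon as its interventional variance is, and repeated regression always recovers it.

\subsection{Outline of the paper}
Section~2 defines edge interventions and the closures used in our criterion. Section~3 proves the main theorem, and Section~4 treats interventions that also act on bidirected edges. Section~5 proves the hardness result and gives a structure theorem for generic identifiability. Section~6 contains two applications.

\section{Preliminaries}
\subsection{Graphical Models}
We write $\pa(v)$ and $\an(v)$ for the parents and ancestors of $v$, with $v\in\an(v)$. Vertices joined by a bidirected edge are \emph{siblings}. For $S\subseteq V$, let $G_S$ be the induced subgraph. The connected components of its bidirected part are its \emph{districts}, and $\dis_S(v)$ is the one containing $v$. A vertex is \emph{fixable} if none of its proper descendants lies in its district in $G$.

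The standard basis of $\R^V$ is $(e_a)$, and $\circ$ between two arrays denotes the entrywise product. Given a topological order of $G$, a matrix is \emph{unitriangular} if it is upper triangular with unit diagonal.

\subsection{Edge Interventions}
\begin{dfn}
An \emph{edge intervention} $\iota$ consists of known vectors $p_{ab}\in\R^V$ for $a\to b\in\D$ and $k_b\in\R^V$ for $b\in V$. It keeps the errors and replaces (\ref{eq:sem}) by
$$X^\iota_b=\sum_{a\in\pa(b)}\lambda_{ab}\,p_{ab}^\top X^\iota+k_b^\top X^\iota+\epsilon_b .$$
We require a topological order of $G$, called \emph{compatible} with $\iota$, in which every $p_{ab}$ and $k_b$ is supported on the vertices before $b$.
\end{dfn}

The choice $p_{ab}=e_a$, $k_b=0$ is the trivial intervention. Taking $p_{ab}=r_{ab}e_a$ multiplies $\lambda_{ab}$ by $r_{ab}$, and $r_{ab}=0$ removes the edge. Taking $p_{ab}=e_c$ moves the tail of the edge to $c$. The vector $k_b$ adds edges into $b$ with known coefficients.

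Let $K^\iota$ have columns $k_b$, and let $\Lambda^\iota$ have columns $\sum_a\lambda_{ab}p_{ab}+k_b$. Put $T^\iota=(I-\Lambda^\iota)^{-1}$ and $M^\iota=(I-\Lambda)T^\iota$. Then
\begin{equation}\label{eq:M}
X^\iota=(M^\iota)^\top X,\qquad \Sigma^\iota=(T^\iota)^\top\Omega T^\iota=(M^\iota)^\top\Sigma M^\iota .
\end{equation}

We fix a finite, possibly empty, set $\E$ of edge interventions, called \emph{experiments}. The data are $d(\theta)=(\Sigma,(\Sigma^\iota)_{\iota\in\E})$. The \emph{target} is a further edge intervention, marked by the superscript $*$. We say that $v$ \emph{affects} $y$ if $T^*_{vy}$ is not the zero polynomial in $\Lambda$. For a target that only rescales edges, this means that $v$ is an ancestor of $y$ along edges with $r_{ab}\neq0$.

\subsection{Flows and Closures}
A \emph{flow} is a vector $f\in\R^{\D}$, whose entries may have either sign. Its \emph{outflow} and its \emph{response} to $\iota$ are
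$$\partial f=\sum_{a\to b}f_{ab}\,e_a,\qquad \Gamma^\iota f=\sum_{a\to b}f_{ab}\,(p_{ab}+k_a-e_a).$$
Neither map depends on $\theta$, and the trivial intervention has zero response. For $S\subseteq V$, define
$$\N(S)=\{f:\ f_{ab}=0\text{ for }b\notin S,\quad(\partial f)_a=0\text{ for }a\notin S,\quad\Gamma^\iota f=0\text{ for }\iota\in\E\}.$$
This is a linear space, and $\N(S)\subseteq\N(S')$ whenever $S\subseteq S'$.

\begin{dfn}
A vertex $a\in S$ is \emph{active} in $S$ if $(\partial f)_a\neq0$ for some $f\in\N(S)$. A set $S\ni v$ is \emph{$v$-rooted} if $\dis_S(v)=S$ and every vertex of $S\setminus\{v\}$ is active in $S$. The \emph{closure} $\cl v$ is the union of all $v$-rooted sets.
\end{dfn}

An active vertex has a child in $S$. By acyclicity, a $v$-rooted set therefore consists of ancestors of $v$. If $\E=\emptyset$, then $a\in S$ is active exactly when it has a child in $S$. In that case $\cl v$ is the reachable closure of \citet{ser2018}, which is the vertex set of the largest $v$-rooted C-tree of \citet{sp2006}. Experiments can only shrink it.

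\begin{lem}\label{lem:closure}
The set $\cl v$ is $v$-rooted, and $u\in\cl v$ implies $\cl u\subseteq\cl v$. Moreover, $\cl v$ is obtained from $S=V$ by applying the following steps until neither changes $S$.
\begin{itemize}
\item[(P1)] Replace $S$ by $\dis_S(v)$.
\item[(P2)] Delete a vertex $a\neq v$ that is not active in $S$.
\end{itemize}
\end{lem}
\begin{proof}
A vertex that is active in a set is active in every superset. Hence a union of $v$-rooted sets is $v$-rooted, and so is $\cl u\cup\cl v$ when $u\in\cl v$. It follows also that neither step deletes a vertex of $\cl v$. When the procedure stops, $S$ is $v$-rooted, so $S=\cl v$.
\end{proof}

A unitriangular matrix $Z$ is \emph{adapted} if $Z_{uv}=0$ whenever $u\notin\cl v$. By Lemma~\ref{lem:closure}, matrices with this zero pattern are closed under multiplication. Since $Z^{-1}$ is a polynomial in $Z$, the adapted matrices form a group.

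\begin{dfn}
A vertex $v$ is \emph{safe} if $\Gamma^*f=0$ for all $f\in\N(\cl v)$.
\end{dfn}

If $v$ is safe, then so is every $u\in\cl v$, because $\N(\cl u)\subseteq\N(\cl v)$.

\section{Intervening on Directed Edges}
\subsection{Effect on Covariance}
We first record what an experiment reveals. The following lemma is the Gaussian case of the uniqueness of triangular transport maps. See \citet{dance2024} and \citet{delara2025} for uses of that principle in counterfactual inference.

\begin{lem}\label{lem:chol}
For every edge intervention $\iota$, the matrices $M^\iota$ and $(M^\iota)^{-1}$ are regular functions of $(\Sigma,\Sigma^\iota)$.
\end{lem}
\begin{proof}
In a compatible order, $M^\iota$ is unitriangular. Write $\Sigma=U^\top\Delta U$ with $U$ unitriangular and $\Delta$ diagonal. This factorisation is unique, and $U$ is a regular function of $\Sigma$. By (\ref{eq:M}), the corresponding factor of $\Sigma^\iota$ is $UM^\iota$. Finally, the inverse of a unitriangular matrix is polynomial in its entries.
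\end{proof}

Next, we turn a flow into a family of parameters with the same data. The use of a graph Laplacian for the error covariance comes from \citet[Lemma 5]{drton2011}.

Let $S$ be $v$-rooted. Call $f\in\N(S)$ \emph{full} if $h=\partial f$ is non-zero at every vertex of $S\setminus\{v\}$. The flows that are not full form a finite union of proper subspaces of $\N(S)$. Fix a full flow. Since $v$ has no child in $S$, the support of $h$ is exactly $S\setminus\{v\}$. Put $\bar h=h+e_v$ and
$$L=\sum_{a\leftrightarrow b\text{ in }G_S}\Big(\frac{e_a}{\bar h_a}-\frac{e_b}{\bar h_b}\Big)\Big(\frac{e_a}{\bar h_a}-\frac{e_b}{\bar h_b}\Big)^{\!\top},\qquad J=e_ve_v^\top+\sum_{a\notin S}e_ae_a^\top .$$
For $s\in\R$, let $D_s=I+(s-1)e_ve_v^\top$ and define $\theta_s=(\Lambda_s,\Omega_s)$ by
\begin{equation}\label{eq:family}
\Omega_s=D_sLD_s+J,\qquad \lambda_{av}=sf_{av},\qquad \lambda_{ab}=f_{ab}/h_b\quad\text{for }b\in S\setminus\{v\}.
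\end{equation}
The coefficients $\lambda_{ab}$ with $b\notin S$ are given arbitrary values that do not depend on $s$.

\begin{lem}\label{lem:family}
We have $\theta_s\in\Theta$ for all $s$. For every edge intervention $\iota$,
$$\Sigma^\iota(\theta_s)=W_s^\top\Omega_0W_s,\qquad\text{where}\quad W_s=T_0^\iota+s\,T_0^\iota(\Gamma^\iota f)\,e_v^\top T_0^\iota .$$
In particular, $d(\theta_s)$ does not depend on $s$.
\end{lem}
\begin{proof}
The matrix $\Omega_s$ has the required support and is positive semidefinite. Suppose $x^\top\Omega_sx=0$. Then $Jx=0$, so $x$ is supported on $S\setminus\{v\}$ and $D_sx=x$. Since $x^\top Lx=0$ and $\dis_S(v)=S$, the ratio $x_a/\bar h_a$ is constant on $S$. It vanishes at $v$, so $x=0$. Hence $\theta_s\in\Theta$.

Let $A_s=I-she_v^\top$. We have $D_0A_s=D_s-s\bar he_v^\top$, $L\bar h=0$ and $Jh=0$. Therefore $\Omega_s=A_s^\top\Omega_0A_s$, and it suffices to show that $A_sT_s^\iota=W_s$.

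Put $g=\sum_af_{av}p_{av}$. By (\ref{eq:family}), $\Lambda_0^\iota h+g=\sum_{a\to b}f_{ab}p_{ab}+K^\iota h=\Gamma^\iota f+h$. Thus
\begin{equation}\label{eq:g}
\Lambda_s^\iota=\Lambda_0^\iota+sge_v^\top,\qquad (I-\Lambda_0^\iota)h=g-\Gamma^\iota f .
\end{equation}
These give $(I-\Lambda_0^\iota)A_s=I-\Lambda_s^\iota+s(\Gamma^\iota f)e_v^\top$. Multiplying by $T_0^\iota$ on the left and by $T_s^\iota$ on the right, we obtain
$$A_sT_s^\iota=T_0^\iota+s\,T_0^\iota(\Gamma^\iota f)\,e_v^\top T_s^\iota .$$
Row $v$ of $T_s^\iota$ involves only the columns of $\Lambda_s^\iota$ that come after $v$ in a compatible order. Hence $e_v^\top T_s^\iota=e_v^\top T_0^\iota$, as required. The last claim holds because $\Gamma^\iota f=0$ for the trivial intervention and for all $\iota\in\E$.
\end{proof}

\subsection{Identification by Repeated Regression}
A linear combination $\beta^\top X$ equals $(T\beta)^\top\epsilon$. We associate with it the flow $f^\beta$ given by $f^\beta_{ab}=\lambda_{ab}(T\beta)_b$. Although this flow is unknown, some linear functions of it can be read from the data.

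\begin{lem}\label{lem:read}
For every $\beta\in\R^V$ and every edge intervention $\iota$,
\begin{equation}\label{eq:read}
\partial f^\beta=T\beta-\beta,\qquad \Gamma^\iota f^\beta=(I-K^\iota)\beta-(M^\iota)^{-1}\beta .
\end{equation}
If a linear map $\ell$ on $\R^{\D}$ vanishes on $\N(S)$, then there is a regularly identifiable matrix $H$ such that $\ell(f^\beta)=H\beta$ whenever $T\beta$ is supported on $S$.
\end{lem}
\begin{proof}
Let $z=T\beta$. Then $\partial f^\beta=\Lambda z=z-\beta$, and
$$\Gamma^\iota f^\beta=(\Lambda^\iota-K^\iota)z+(K^\iota-I)\Lambda z=(I-K^\iota)(I-\Lambda)z-(I-\Lambda^\iota)z .$$
Since $(M^\iota)^{-1}=(I-\Lambda^\iota)T$, this proves (\ref{eq:read}).

On the space of flows with $f_{ab}=0$ for $b\notin S$, the linear map
$$\Phi(f)=\big((\partial f)_{V\setminus S},\ (\Gamma^\iota f)_{\iota\in\E}\big)$$
has kernel $\N(S)$. So on this space $\ell=\ell_0\Phi$, for a linear map $\ell_0$ that does not depend on $\theta$. If $z$ is supported on $S$, then $f^\beta$ lies in this space and $(\partial f^\beta)_{V\setminus S}=-\beta_{V\setminus S}$. The claim now follows from (\ref{eq:read}) and Lemma~\ref{lem:chol}.
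\end{proof}

We now carry out the steps of Lemma~\ref{lem:closure} on the variables themselves. For (P1) this is the district decomposition of \citet{tian2005}. For (P2) it uses Lemma~\ref{lem:read}.

\begin{prop}\label{prop:basis}
Fix a topological order of $G$. There is a regularly identifiable unitriangular matrix $B$ such that $TB$ is adapted for every $\theta\in\Theta$.
\end{prop}
\begin{proof}
Fix $v$ and run the procedure of Lemma~\ref{lem:closure}. We maintain vectors $\beta_w$, $w\in S$, which are regular functions of a tuple of positive definite matrices, such that
\begin{itemize}
\item[(i)] for every tuple, $\beta_w-e_w$ is supported on the vertices before $w$;
\item[(ii)] at the tuple $d(\theta)$, the vector $T\beta_w$ is supported on $S$.
\end{itemize}
Initially $S=V$ and $\beta_w=e_w$. Properties (i) and (ii) imply that $\beta_w^\top X$ is $\epsilon_w$ plus a combination of the errors $\epsilon_u$ with $u\in S$, $u<w$.

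For (P1), replace each $\beta_w^\top X$ by its residual on the variables $\beta_u^\top X$ with $u\in S$, $u<w$. This is Gram--Schmidt orthogonalisation with respect to $\Sigma$. By (i) the vectors are linearly independent, so the operation is regular, and it preserves (i). At $d(\theta)$, the result is the residual of $\epsilon_w$ on the earlier errors in $S$. As $\Omega_{SS}$ is block diagonal along the districts of $G_S$, this residual involves only errors in $\dis_S(w)$. Keeping the vectors with $w\in\dis_S(v)$ therefore preserves (ii).

For (P2), the map $f\mapsto(\partial f)_a$ vanishes on $\N(S)$. Let $H$ be the row vector given by Lemma~\ref{lem:read}, and put $c_w=(\beta_w)_a+H\beta_w$. This is regular, and at $d(\theta)$ it equals $(T\beta_w)_a$ by (\ref{eq:read}). Replace $\beta_w$ by $\beta_w-c_w\beta_a$ for each $w>a$, and discard $\beta_a$. This preserves (i). It also preserves (ii), since $(T\beta_a)_a=1$ and $(T\beta_w)_a=0$ for $w<a$.

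At the end $S=\cl v$, and we take $\beta_v$ as column $v$ of $B$.
\end{proof}

\begin{cor}\label{cor:A}
If $d(\theta)=d(\theta')$, then $A=T(I-\Lambda')$ is adapted and $\Omega'=A^\top\Omega A$.
\end{cor}
\begin{proof}
Both parameters give the same $B$, so $A=(TB)(T'B)^{-1}$ is adapted. The second claim restates $\Sigma=\Sigma'$.
\end{proof}

\subsection{Effect on Data}
By (\ref{eq:M}), the counterfactual outcome of a data point $X$ is $X_y^*=(M^*e_y)^\top X$. We can now prove our main result.

\begin{thm}\label{thm:main}
Let $G$ be an ADMG, let $\E$ be a finite set of experiments, and fix a target edge intervention. For any $Y\subseteq V$, the following are equivalent.
\begin{itemize}
\item[(a)] The variance $\sigma^*_{yy}$ is identifiable for each $y\in Y$.
\item[(b)] The matrix $\Sigma^*_{YY}$ is identifiable.
\item[(c)] The vector $M^*e_y$ is regularly identifiable for each $y\in Y$.
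\item[(d)] Every vertex that affects some $y\in Y$ is safe.
\end{itemize}
If these conditions fail, then some $\sigma^*_{yy}$ with $y\in Y$ is unbounded on a set of parameters with the same data. For interventions with rational entries, (d) can be decided in deterministic polynomial time.
\end{thm}

\begin{proof}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) follow from (\ref{eq:M}).

\medskip\noindent
(a)$\Rightarrow$(d). Suppose that $v$ affects $y\in Y$ and is not safe. A real vector space is not a finite union of proper subspaces, so there is a full flow $f\in\N(\cl v)$ with $\Gamma^*f\neq0$. Form the family (\ref{eq:family}) with $S=\cl v$.

The non-zero polynomial $T^*_{vy}$ involves only coefficients $\lambda_{ab}$ for which $b$ comes after $v$ in a compatible order. Such $b$ lie outside $S$, so we may choose these coefficients to make $(T_0^*)_{vy}\neq0$. By Lemma~\ref{lem:family}, the data are constant in $s$, while $\sigma^*_{yy}(\theta_s)$ is a quadratic in $s$ with leading coefficient
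$$(T_0^*)_{vy}^2\,(T_0^*\Gamma^*f)^\top\Omega_0\,(T_0^*\Gamma^*f)>0 .$$
This contradicts (a), and also proves the unboundedness claim.

\medskip\noindent
(d)$\Rightarrow$(c). Use an order compatible with the target, and take $B$ from Proposition~\ref{prop:basis}. Let $Z=TB$, and consider the unitriangular matrix
$$F=(M^*)^{-1}B=(I-\Lambda^*)Z .$$
By (\ref{eq:read}), column $v$ of $F$ is $(I-K^*)\beta-\Gamma^*f^\beta$ with $\beta=Be_v$. If $v$ is safe, Lemma~\ref{lem:read} with $S=\cl v$ and $\ell=\Gamma^*$ shows that this column is regularly identifiable.

Let $\hat F$ be the unitriangular matrix that agrees with $F$ in the safe columns and with $I$ in the others. Then $\hat F$ and $\hat F^{-1}$ are regularly identifiable. For $y\in Y$, put $x=F^{-1}e_y=Z^{-1}T^*e_y$. The vector $T^*e_y$ is supported on vertices that affect $y$. Since $Z^{-1}$ is adapted, $x$ is supported on their closures, and hence on safe vertices. Therefore $\hat Fx=Fx=e_y$, and
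\begin{equation}\label{eq:formula}
M^*e_y=BF^{-1}e_y=B\hat F^{-1}e_y .
\end{equation}

\noindent
\emph{Running time.} By Lemma~\ref{lem:closure}, each closure is found after fewer than $|V|$ changes to $S$. Activity and safety are tested by Gaussian elimination. To find the vertices that affect $y$, number $V$ as $1,\dots,n$ in a compatible order, so that
$$T^*=(I+\Lambda^*e_1e_1^\top)\cdots(I+\Lambda^*e_ne_n^\top).$$
Factor $b$ is an affine function of $(\lambda_{ab})_{a\in\pa(b)}$, and different factors involve different parameters. Start with the set $\{e_y\}$. For $b=n,\dots,1$, apply to the current vectors the values of factor $b$ at zero and at the unit vectors, and keep a maximal independent subset of the results. We end with a basis for the span of all values of $T^*e_y$, and $v$ affects $y$ exactly when some basis vector is non-zero at $v$. Each vector comes from a product of at most $n$ matrices of polynomial bit length, so it too has polynomial bit length.
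\end{proof}

Taking $Y=V$, we see that $\Sigma^*$ is identifiable if and only if all vertices are safe. Without experiments, safety can be read from the graph.

\begin{cor}\label{cor:graphical}
Let $\E=\emptyset$, and let the target be $\lambda^*_{ab}=r_{ab}\lambda_{ab}+(k_b)_a$. Then $\Sigma^*_{YY}$ is identifiable if and only if, for every $v$ that affects a vertex of $Y$,
\begin{itemize}
\item $r_{ab}=1$ for every edge $a\to b$ with both ends in $\cl v$;
\item $r_{ab}=r_{ab'}$ whenever $a\notin\cl v$ has children $b,b'\in\cl v$;
\item $k_a=0$ for every $a\in\cl v\setminus\{v\}$.
\end{itemize}
\end{cor}
\begin{proof}
The space $\N(\cl v)$ is spanned by two kinds of flow. The first is the unit flow on an edge $a\to b$ inside $\cl v$, with response $(r_{ab}-1)e_a+k_a$. The second is the difference of the unit flows on $a\to b$ and $a\to b'$, where $a\notin\cl v$ and $b,b'\in\cl v$, with response $(r_{ab}-r_{ab'})e_a$. Now $(k_a)_a=0$, and every vertex of $\cl v\setminus\{v\}$ has a child in $\cl v$. So the three conditions say exactly that $v$ is safe.
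\end{proof}

For one edge, this specialises as follows.

\begin{cor}\label{cor:single}
Let $\E=\emptyset$. After removing $a\to b$, the matrix $\Sigma^*$ is identifiable if and only if no closure containing $b$ contains $a$ or another child of $a$. After adding $a\to b$ with a non-zero coefficient, it is identifiable if and only if $b\notin\cl v$ for all $v\neq b$.
\end{cor}

The conditions of \citet{yao2022} imply these, because a fixable vertex lies in no closure but its own, and $\cl b\subseteq\dis_{\an(b)}(b)$. Example~\ref{ex:iv} shows that the converse fails. At the other extreme, removing every directed edge gives $M^*=I-\Lambda$. We then recover the theorem of \citet{drton2011}: $\theta$ is identifiable from $\Sigma$ exactly when all closures are singletons.

Theorem~\ref{thm:main} also covers interventions that send a constant $c_{ab}$ along an edge, as in \citet{stt2016}. Add an isolated vertex $0$ and set $p_{ab}=c_{ab}e_0$. The required distribution is that of $X_Y^*$ given $X_0=1$. As $\sigma_{00}$ is known, identifying it is equivalent to identifying the covariance matrix of $X^*_{Y\cup\{0\}}$.

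\section{Intervening on Bidirected Edges}
In this section and the next, $\E=\emptyset$. Let $Q=(q_{ab})$ be symmetric, with unit diagonal and entries in $[0,1]$. In addition to the target intervention on directed edges, we multiply each $\omega_{ab}$ by $q_{ab}$, obtaining
$$\Sigma^Q=(T^*)^\top(Q\circ\Omega)T^* .$$
Identifiability of $\Sigma^Q$ refers to the parameters for which $Q\circ\Omega$ is positive definite. The removal of one bidirected edge, considered in \citet[Appendix B]{yao2022}, is a special case.

For the matrix $L$ in (\ref{eq:family}) and $\eta_a=x_a/\bar h_a$, we have
\begin{equation}\label{eq:QL}
x^\top(Q\circ L)x=\sum_{a\leftrightarrow b\text{ in }G_S}\Big[q_{ab}(\eta_a-\eta_b)^2+(1-q_{ab})(\eta_a^2+\eta_b^2)\Big]\ \geq\ \tfrac12\,x^\top Lx .
\end{equation}
Hence $Q\circ\Omega_s=D_s(Q\circ L)D_s+J$ is positive definite for all $s$. Bidirected edges bring a further obstruction, which involves two rooted sets.

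\begin{lem}\label{lem:two}
Let $S_1$ and $S_2$ be disjoint sets, rooted at $v_1$ and $v_2$ respectively. Suppose that, among the bidirected edges joining $v_1$ to $S_2$ or $v_2$ to $S_1$, there are two edges $\alpha,\alpha'$ with $q_\alpha\neq q_{\alpha'}$. Then $T^\top(Q\circ\Omega)T$ is not identifiable.
\end{lem}
\begin{proof}
For each vertex of $S_t\setminus\{v_t\}$, choose one edge to a child in $S_t$. The indicator of the chosen edges is a full flow, with outflow $1$ on $S_t\setminus\{v_t\}$. Form the family (\ref{eq:family}) in each $G_{S_t}$. Combine the two families block diagonally into $(\Lambda_s,\Omega_s)$, making all other variables independent with unit variance. By Lemma~\ref{lem:family}, $T_s^\top\Omega_sT_s$ is constant in $s$.

Row $v_t$ of $T_s$ is $e_{v_t}^\top$. For $w\in S_t\setminus\{v_t\}$, row $w$ is $se_{v_t}^\top$ plus a constant vector. For an edge $\alpha=a\leftrightarrow b$ of the kind in the statement, let $E_s^\alpha=e_ae_b^\top+e_be_a^\top$, multiplied by $s$ if $\alpha$ is $v_1\leftrightarrow v_2$. In every case,
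$$T_s^\top E_s^\alpha T_s=s\,(e_{v_1}e_{v_2}^\top+e_{v_2}e_{v_1}^\top)+\text{a constant matrix}.$$
Now replace $\Omega_s$ by $\Omega_s+\delta(E_s^\alpha-E_s^{\alpha'})$. For small $\delta>0$ and $s\in\{0,1\}$, this matrix and its entrywise product with $Q$ are positive definite. The two parameters give the same $\Sigma$. However, their $(v_1,v_2)$ entries of $T^\top(Q\circ\Omega)T$ differ by $\delta(q_\alpha-q_{\alpha'})\neq0$.
\end{proof}

\begin{dfn}
For $u,v\in V$, let $\mathcal Q(u,v)=\{q_{uw}: w\in\cl v,\text{ and }w=u\text{ or }w\leftrightarrow u\}$. The pair $u,v$ is \emph{balanced} if $\mathcal Q(u,v)\cup\mathcal Q(v,u)$ has at most one element. We allow $u=v$.
\end{dfn}

\begin{thm}\label{thm:bi}
If every vertex is safe and every pair is balanced, then $\Sigma^Q$ is identifiable. Conversely, if $\Sigma^Q$ is identifiable, then every vertex is safe and every pair with nested or disjoint closures is balanced. In particular, the condition is necessary and sufficient for graphs in which any two closures are nested or disjoint.
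\end{thm}
\begin{proof}
Let $\tilde\Sigma=T^\top(Q\circ\Omega)T$, so that $\Sigma^Q=(M^*)^\top\tilde\Sigma M^*$. If every vertex is safe, then $M^*$ is identifiable by Theorem~\ref{thm:main}. In that case $\Sigma^Q$ is identifiable if and only if $\tilde\Sigma$ is.

\medskip\noindent
\emph{Sufficiency.} Let $\theta,\theta'$ give the same $\Sigma$, and take $A$ from Corollary~\ref{cor:A}. Both $A$ and $A^{-1}$ are adapted, so entry $(u,v)$ of the identity $\Omega A=A^{-\top}\Omega'$ reads
$$\sum_{w\in\cl v}\omega_{uw}A_{wv}=\sum_{w\in\cl u}(A^{-1})_{wu}\,\omega'_{wv}.$$
Since the pair is balanced, $Q$ multiplies all non-zero terms of this equation by the same number. Thus $(Q\circ\Omega)A=A^{-\top}(Q\circ\Omega')$. Together with $AT'=T$, this gives $\tilde\Sigma=\tilde\Sigma'$.

\medskip\noindent
\emph{Necessity.} Fix $v$ and a full flow $f\in\N(S)$, where $S=\cl v$, and form the family (\ref{eq:family}). Apply (\ref{eq:g}) to the target, and put
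$$\rho=T_0^*g=h+T_0^*\Gamma^*f,\qquad\beta=(I-\Lambda_0^*)e_v .$$
Since $g$ is supported before $v$, we have $\rho_v=0$. Hence $(I-\Lambda_s^*)(e_v+s\rho)=\beta$, and
$$\beta^\top\Sigma^Q(\theta_s)\beta=1+s^2\Big[(e_v+\rho)^\top(Q\circ L)(e_v+\rho)+\sum_{a\notin S}\rho_a^2\Big].$$
If $\Sigma^Q$ is identifiable, the bracket is zero. Then $\rho$ vanishes outside $S$. By (\ref{eq:QL}), the ratio $\eta_a=(e_v+\rho)_a/\bar h_a$ is constant on $S$, and it equals $1$ at $v$. So $\rho=h$, which means $\Gamma^*f=0$. Full flows are dense in $\N(S)$, so $v$ is safe.

Putting $\eta=1$ in (\ref{eq:QL}) also shows that $q_{ab}=1$ for every bidirected edge inside $\cl v$. Therefore pairs with nested closures are balanced. Finally, $\tilde\Sigma$ is identifiable because all vertices are safe, so pairs with disjoint closures are balanced by Lemma~\ref{lem:two}.
\end{proof}

\section{Limitations}
\subsection{Overlapping Closures}
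Theorem~\ref{thm:bi} leaves a gap when two closures overlap without being nested. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition closes it. \citet{dorfler2024} proved hardness of identification for a given numerical matrix $\Sigma$. In the following theorem, the input contains no numerical data.

\begin{thm}\label{thm:hard}
Given an ADMG and one of its bidirected edges, it is coNP-hard to decide whether the covariance matrix after removing that edge is identifiable from $\Sigma$.
\end{thm}
\begin{proof}
We reduce from Set Splitting, which is NP-complete \citep[problem SP4]{garey1979}. Given subsets $P_1,\dots,P_l$ of a finite set $P$, where $l\geq1$, it asks for a partition $P=R_1\cup R_2$ such that every $P_j$ meets both parts.

Take a vertex $m_i$ for each $i\in P$. For $t=1,2$, take vertices $v_t$, $w_t$, $c_{t1},\dots,c_{tl}$, and $g_{ti}$ for $i\in P$. The directed edges are
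$$w_t\to v_t,\qquad g_{ti}\to v_t,\qquad m_i\to v_t,\qquad c_{tj}\to m_i\ \text{ if }i\in P_j .$$
The bidirected edges are those of the paths
$$v_{3-t}\leftrightarrow w_t\leftrightarrow c_{t1}\leftrightarrow\dots\leftrightarrow c_{tl}\leftrightarrow v_t,\qquad v_1\leftrightarrow g_{1i}\leftrightarrow m_i\leftrightarrow g_{2i}\leftrightarrow v_2 .$$
We remove $w_1\leftrightarrow v_2$, and claim that the result $\Sigma^Q$ fails to be identifiable if and only if a splitting exists.

\medskip\noindent
($\Leftarrow$) Given a splitting, the sets
$$S_t=\{v_t,w_t,c_{t1},\dots,c_{tl}\}\cup\{m_i,g_{ti}:i\in R_t\}$$
are disjoint, and $S_t$ is $v_t$-rooted. The edges $v_2\leftrightarrow w_1$ and $v_1\leftrightarrow w_2$ have multipliers $0$ and $1$, so Lemma~\ref{lem:two} applies.

\medskip\noindent
($\Rightarrow$) Let $\theta,\theta'$ give the same $\Sigma$ but different $\Sigma^Q$. No vertex other than $v_1,v_2$ has a sibling among its ancestors, so all other closures are singletons. Also $\cl{v_t}\subseteq\dis_{\an(v_t)}(v_t)$. Hence the matrix of Corollary~\ref{cor:A} is
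$$A=I+z_1e_{v_1}^\top+z_2e_{v_2}^\top,$$
where $z_t$ is supported on the vertices $w_t$, $c_{tj}$, $g_{ti}$ and $m_i$. We write $z_t(a)$ for its coordinates. For $a\notin\{v_1,v_2\}$, the identities $\Omega'=A^\top\Omega A$ and $(I-\Lambda)A=I-\Lambda'$ give
\begin{equation}\label{eq:z}
(\Omega z_t)(a)=\omega'_{av_t}-\omega_{av_t},\qquad z_t(a)-\sum_b\lambda_{ab}z_t(b)=\lambda_{av_t}-\lambda'_{av_t}.
\end{equation}
In particular, $(\Omega z_t)(a)=0$ if such an $a$ is not a sibling of $v_t$.

We first show that $z_1(w_1)$ and $z_2(w_2)$ are non-zero. The only edge out of $w_1$ is $w_1\to v_1$, and $v_1,v_2$ have no children. So $\Sigma-\Sigma^Q$ is determined by $\omega_{w_1v_2}$ and $\omega_{w_1v_2}\lambda_{w_1v_1}$. By (\ref{eq:z}) and the support of $z_2$, we have $\omega'_{w_1v_2}=\omega_{w_1v_2}$ and $z_1(w_1)=\lambda_{w_1v_1}-\lambda'_{w_1v_1}$. Therefore $\omega_{w_1v_2}z_1(w_1)\neq0$. Since $v_1$ and $v_2$ are not siblings,
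$$0=\omega'_{v_2v_1}=(\Omega z_1)(v_2)+\sum_az_2(a)\,\omega'_{av_1}=\omega_{w_1v_2}z_1(w_1)+\omega'_{w_2v_1}z_2(w_2).$$
Hence $z_2(w_2)\neq0$ as well.

Next, suppose that $z_t(c_{tj})=0$, and let $C=\{w_t,c_{t1},\dots,c_{t,j-1}\}$. No vertex of $C$ is a sibling of $v_t$, and $z_t$ vanishes at the siblings of $C$ outside $C$. So $\Omega_{CC}(z_t)_C=0$, which contradicts $z_t(w_t)\neq0$. Thus $z_t(c_{tj})\neq0$ for all $t$ and $j$. By (\ref{eq:z}),
$$z_t(c_{tj})=\sum_{i\in P_j}\lambda_{c_{tj}m_i}z_t(m_i),$$
so for each $t$, every $P_j$ contains an $i$ with $z_t(m_i)\neq0$.

Finally, $m_i$ is not a sibling of $v_1$, and $g_{1i}$ is not a sibling of $v_2$. Hence
$$\omega_{m_im_i}z_1(m_i)+\omega_{m_ig_{1i}}z_1(g_{1i})=0,\qquad\omega_{m_ig_{1i}}z_2(m_i)=0 .$$
If $z_1(m_i)\neq0$, the first equation gives $\omega_{m_ig_{1i}}\neq0$, and the second gives $z_2(m_i)=0$. So $R_1=\{i:z_1(m_i)\neq0\}$ and its complement form a splitting.
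\end{proof}

\subsection{Generic Identifiability}
When the conditions of Theorem~\ref{thm:main} fail, $\Sigma^*_{YY}$ may still be generically identifiable. No formula for it can then be continuous on all positive definite inputs, since a continuous formula that holds almost everywhere on $\Theta$ holds everywhere. We do not obtain a graphical criterion for generic identifiability. We can, however, show that the all-or-none form of Corollary~\ref{cor:graphical} persists. For $r\in\R^{\D}$, let $\Sigma^r$ be the covariance matrix after replacing $\Lambda$ by $r\circ\Lambda$.

\begin{thm}\label{thm:generic}
Every ADMG has pairwise disjoint sets of directed edges $\D_1,\dots,\D_m$, each consisting of edges with a common tail, with the following property. The matrix $\Sigma^r$ is generically identifiable from $\Sigma$ if and only if $r$ is constant on each $\D_j$ and equals $1$ on all other edges.
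\end{thm}
\begin{proof}
Let $\mathcal U$ be the linear space of all $u\in\R^{\D}$ for which $(u\circ\Lambda)T$ is generically identifiable. We have $(M^{1+u})^{-1}=I-(u\circ\Lambda)T$. By (\ref{eq:M}) and Lemma~\ref{lem:chol}, $\Sigma^{1+u}$ is therefore generically identifiable exactly when $u\in\mathcal U$.

Let $u,u'\in\mathcal U$, and choose $t\neq0$ so that $r=1+tu$ has no zero entry. The map $\pi(\Lambda,\Omega)=(r\circ\Lambda,\Omega)$ is a linear bijection of $\Theta$, so it and its inverse preserve null sets. For almost every $\theta$, the equality $\Sigma(\theta')=\Sigma(\theta)$ thus implies $\Sigma(\pi\theta')=\Sigma(\pi\theta)$, and then $\Sigma^{1+u'}(\pi\theta')=\Sigma^{1+u'}(\pi\theta)$. So $(1+tu)\circ(1+u')-1\in\mathcal U$, and hence $u\circ u'\in\mathcal U$.

The indicator of each non-zero level set of $u$ is a polynomial in $u$ without constant term. So $\mathcal U$ is spanned by indicators. The sets whose indicators lie in $\mathcal U$ are closed under intersections and differences. Their minimal non-empty members $\D_1,\dots,\D_m$ are therefore disjoint, and their indicators span $\mathcal U$. Finally, restricting $u$ to the edges with tail $a$ selects row $a$ of $(u\circ\Lambda)T$, so it preserves $\mathcal U$. By minimality, the edges of each $\D_j$ have a common tail.
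\end{proof}

In particular, if the removals of two sets of directed edges are generically identifiable, then so are the removals of their union, intersection and difference.

\section{Usage of the Criterion}
\begin{figure}[ht]
\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=6mm,inner sep=0.5mm},>=stealth]
\node[rv] (1) at (0,0) {1};
\node[rv] (2) at (1.7,1.3) {2};
\node[rv] (3) at (1.7,0) {3};
\node[rv] (4) at (1.7,-1.3) {4};
\node[rv] (5) at (3.4,0) {5};
\foreach \s/\t in {1/2,1/3,1/4,2/3,3/5,4/5} \draw[->,very thick,blue] (\s)--(\t);
\draw[<->,very thick,red] (2) to[bend left=45] (3);
\draw[<->,very thick,red] (3)--(4);
\node[rv] (a) at (6,0) {1};
\node[rv] (b) at (7.5,0) {2};
\node[rv] (c) at (9,0) {3};
\draw[->,very thick,blue] (a)--(b);
\draw[->,very thick,blue] (b)--(c);
\draw[<->,very thick,red] (a) to[bend right=40] (b);
\draw[<->,very thick,red] (a) to[bend left=35] (c);
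\end{tikzpicture}
\caption{The graphs of Example~\ref{ex:joint} (left) and Example~\ref{ex:exp} (right).}
\label{fig:ex}
\end{figure}

\begin{ex}[Removing two edges together]\label{ex:joint}
In the left graph of Figure~\ref{fig:ex}, the only closure that is not a singleton is $\cl3=\{2,3\}$. By Corollary~\ref{cor:graphical}, removing both $1\to2$ and $1\to3$ is identifiable. The variables that change are
$$X_2^*=X_2-\frac{\sigma_{12}}{\sigma_{11}}X_1,\qquad X_3^*=X_3-\frac{\sigma_{13}}{\sigma_{11}}X_1,\qquad X_5^*=X_5-\lambda_{35}\frac{\sigma_{13}}{\sigma_{11}}X_1,$$
where $\lambda_{35}$ is found by regressing $X_5$ on $X_3$ and $X_4$.

Neither edge can be removed alone, even generically. Indeed, replacing $(\lambda_{13},\lambda_{23},\epsilon_3)$ by $(\lambda_{13}-s\lambda_{12},\,\lambda_{23}+s,\,\epsilon_3-s\epsilon_2)$ leaves $X$ unchanged. When $s\lambda_{12}\neq0$, it changes both $\lambda_{13}$ and $\lambda_{12}\lambda_{23}$, which are the values of $\sigma_{13}^*/\sigma_{11}$ after the two single removals. So this intervention cannot be handled one edge at a time, or by first identifying the coefficients. The non-parametric criterion of \citet{shpitser2013} also fails, because the district $\{2,3,4\}$ receives both removed and retained edges from vertex $1$.
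\end{ex}

\begin{ex}[Using an experiment on another edge]\label{ex:exp}
In the right graph of Figure~\ref{fig:ex}, we have $\cl3=\{1,2,3\}$, so the removal of $2\to3$ is not identifiable from $\Sigma$. Suppose that an experiment $\iota$ halves $\lambda_{12}$. Then $\Gamma^\iota f=-\frac12f_{12}e_1$, so vertex $1$ is never active and all closures become singletons. Every target is now identifiable, although the experiment deletes no edge. Explicitly,
$$\lambda_{12}=\frac{2(\sigma_{12}-\sigma^\iota_{12})}{\sigma_{11}},\qquad\lambda_{23}=\frac{2c_3^\iota-c_3}{2c_2^\iota-c_2},$$
where $c_j=\sigma_{2j}-\lambda_{12}\sigma_{1j}$ and $c_j^\iota=\sigma^\iota_{2j}-\frac12\lambda_{12}\sigma^\iota_{1j}$. On the model, the last denominator equals $\omega_{22}>0$.
\end{ex}

\section{Conclusion}
Theorem~\ref{thm:main} decides global identifiability for interventions on directed edges, for any outcomes and any finite list of edge experiments. It also shows that the regression approach of \citet{yao2022} becomes complete once regressions may be repeated on adjusted variables: formula (\ref{eq:formula}) recovers every identifiable counterfactual outcome. For bidirected edges, Theorem~\ref{thm:bi} is exact when closures are nested or disjoint, and Theorem~\ref{thm:hard} shows that the general problem is coNP-hard. We have not determined the exact complexity of that problem, nor given a graphical description of the edge sets in Theorem~\ref{thm:generic}.

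\end{document}
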